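# The Critical Noise Level for Sparse Coding with Too Many Atoms

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider random $k$-sparse combinations of the $m$ columns of a matrix with a fixed lower restricted isometry bound. Supports are uniform, and the nonzero coefficients are independent, have bounded densities, and are bounded above and below in magnitude. Suppose an arbitrary dictionary with $M\ge m$ columns codes at least half of these signals $k$-sparsely with error $\varepsilon$. We determine how small $\varepsilon$ must be to force this dictionary to contain close copies of most true atoms. When $M/m\to K_0$ and $\log m\ll k=m^{o(1)}$, the critical level is $e^{-(\varphi(K_0)+o(1))k}$, where $\varphi$ is the piecewise linear interpolation of the logarithm at the integers. We also describe what happens above this level. In the same regime, a sufficiently small inverse polynomial error forces most atoms to be recovered modulo one subspace of dimension $O(k\log(M/m)/\log(1/\varepsilon))$. This dimension has the optimal order for integer $M/m\ge2$.

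**Index Terms**

Dictionary learning, overparameterization, stability, identifiability, random subset sums, influences of Boolean functions

## I. Introduction

A learned dictionary can be interpreted only if every dictionary that fits the data has essentially the same atoms. Hillar and Sommer [1] proved such a statement for exact data. The manuscript [2] sets out to make it robust: a fit with error $\varepsilon$ should determine the atoms to within $C\varepsilon$. Its method compares spans of $k$ columns in the gap metric, and the noise it admits is exponentially small in $k$.

Both works give the learner the true number $m$ of atoms. In practice $m$ is unknown and one learns $M=Km$ atoms, often with $K>1$. We ask what the stability constant is in that case, and what remains identifiable when the noise is too large for it to help. We work with a generating matrix that has a lower restricted isometry bound $\alpha$, and with the random codes of Definition 2. The learned dictionary is arbitrary.

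- **The constant.** If $m\ge600K^2k^3$, the constant $(k/\alpha)^{O(1)}K^k$ suffices for all but a fraction $2/k$ of the atoms (Theorem 1). For each fixed integer $K$, this is optimal up to a polynomial in $k/\alpha$ (Theorem 4).
- **The exact exponent.** For $\log m\ll k=m^{o(1)}$ and fixed $\alpha$ and $K$, the optimal constant is $e^{(\varphi(K)+o(1))k}$ (Theorem 3). A ten percent surplus of atoms costs about $2^{k/10}$, and a factor of two costs about $2^k$. Just above the critical noise, a dictionary can fit exponentially many samples and contain no true atom.
- **The only obstruction.** Suppose $k$ is large and $k$, $1/\alpha$ and $K$ are at most a small power of $m$. Then an error of $m^{-O(\log 2K)}$ forces recovery of most atoms up to permutation, scaling and a perturbation of low rank (Theorem 2).

The closest earlier result is that of Garfinkle and Hillar [3]. For $k\ge2$ it requires $M<2m$ and guarantees at most $2m-M$ atoms. Its constant depends on the worst-conditioned $k$-tuple among more than $(k-1)\binom Mk$ codes per support. Sulam, You and Zhu [4] study oversized dictionaries through generalization bounds and experiments. Recent theorems for sparse autoencoders [5], [6] place restricted isometry hypotheses on the learned dictionary. To our knowledge, neither the critical noise level nor the structure above it was known. The codes in [1]–[3] are designed rather than random, and those works address every atom when $M=m$, so our theorems do not formally contain theirs.

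Our examples use the phenomenon behind random number partitioning [7] and an argument of Lueker [8]. One step of the Main Lemma is modeled on Fourier proofs of stability for intersecting families [9].

## II. Definitions

Write $[m]=\{1,\dots,m\}$, and let $\mathbb R^S$ be the space of vectors supported in $S$. For a subspace $W$, let $\Pi_W$ be the orthogonal projection onto it and $d(v,W)=\|v-\Pi_Wv\|$. Norms are Euclidean unless marked otherwise.

Throughout, $2\le k<m\le M$ and $K=M/m$. The true dictionary is $A\in\mathbb R^{n\times m}$ and the competitor is $B\in\mathbb R^{n\times M}$. We put $W_T=\operatorname{Span}\{B_j:j\in T\}$. The function $\varphi$ on $[1,\infty)$ agrees with $\log$ at the integers and is linear between consecutive integers. It is increasing, concave and 1-Lipschitz, and $2\varphi\ge\log$.

**Definition 1:** The matrix $A$ has the *$(2k,\alpha)$-lower-RIP* [2], [10], where $0<\alpha\le1$, if $\|Ax\|\ge\alpha\|x\|$ whenever $x$ is $2k$-sparse. We always assume this, and that the columns of $A$ have unit norm.

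**Definition 2:** Fix $\beta\ge2$. A *random code* $x\in\mathbb R^m$ has a uniformly random support $S$ of size $k$. Given $S$, its nonzero entries are independent, have densities at most $\beta$, and have magnitudes in $[1/\beta,1]$. A set $T\in\binom{[M]}k$ *fits* $x$ if $d(Ax,W_T)\le\varepsilon$. We write $p_\varepsilon(B)$ for the probability that some $T$ fits $x$.

We take $\varepsilon>0$ and abbreviate
$$L=10\beta k/\alpha\ge40.$$
The letters $C,c$ denote positive constants that depend only on $\beta$. Chernoff bounds apply to sums over $S$ by Hoeffding's comparison with independent sampling [11, Theorem 4]. We also use
$$\Pr(F\subseteq S)\le(k/m)^{|F|},\qquad \Pr(S\subseteq R)\le(|R|/m)^k,\qquad \frac{m^k}{k!}\le2\binom mk\ \text{ if }k^2\le m.\tag{1}$$

**Definition 3:** Column $j$ of $B$ *serves* $i\in[m]$ modulo a subspace $U$, at accuracy $\Delta$, if $d(A_i,U+\mathbb RB_j)\le\Delta$. Let $R_\Delta(U)$ be the set of indices served by some column, and let $R_\Delta=R_\Delta(\{0\})$.

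For $\Delta\le1/L$, Lemma 4 shows that distinct indices in $R_\Delta$ are served by distinct columns. There are then a permutation matrix $P$ and an invertible diagonal matrix $D$ with $\|A_i-BPDe_i\|\le\Delta$ for all $i\in R_\Delta$. Modulo a subspace $U$ of dimension less than $k$, the columns are again distinct once $2\dim U$ indices are discarded.

**Definition 4:** The *defect* $\operatorname{def}_\delta(S,W)$ is the number of singular values of $\Pi_{W^\perp}A_S$ that exceed $\delta$.

The gap metric of [2] measures the largest discrepancy between two spans. The defect counts the directions in which there is a discrepancy. If it is at most $r\le k$ and $\delta\le\alpha/2$, then there is a subspace $X\subseteq\mathbb R^S$ of dimension $k-r$ with
$$d(Ax,W)\le\delta\|x\|\quad\text{and}\quad\|\Pi_WAx\|\ge\tfrac\alpha2\|x\|\qquad(x\in X).\tag{2}$$

## III. Robust Uniqueness Theorems

**Theorem 1:** Suppose $m\ge600K^2k^3$ and $p_\varepsilon(B)\ge1/2$. Then
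$$|R_\Delta|\ge4^{-1/k}m\ge(1-2/k)m\qquad\text{for }\Delta=L^9K^k\varepsilon.$$

**Theorem 2:** There is a constant $C$ with the following property. Let $0<\eta\le1/2$ and $\lambda=m^{\eta/32000}$. Suppose that
$$k\ge2/\eta,\qquad\max(K,L)\le\lambda,\qquad\varepsilon\le m^{-C\eta^{-2}\log2K},\qquad p_\varepsilon(B)\ge1/2.$$
Then some subspace $U\subseteq\mathbb R^n$ satisfies
$$\dim U\le\frac{Ck\log K}{\eta\log(1/\varepsilon)}\qquad\text{and}\qquad|R_{\lambda^{-2}}(U)|\ge(1-\eta)m.$$

**Theorem 3:** Fix $\alpha$, $\beta$, $K_0\ge1$ and $\zeta>0$. Let $m\to\infty$ with $M/m\to K_0$, $k/\log m\to\infty$ and $\log k/\log m\to0$. For all large $m$, the following hold for every $A$.

(a) For every $\varepsilon$ and $B$ with $p_\varepsilon(B)\ge1/2$, we have $|R_\Delta|\ge(1-2/k)m$ at $\Delta=e^{(\varphi(K_0)+\zeta)k}\varepsilon$.

(b) Some $B$ has $R_{\alpha/3}=\emptyset$ and $p_\varepsilon(B)\ge1-e^{-c'k}$ at $\varepsilon=e^{-(\varphi(K_0)-\zeta)k}$. Here $c'>0$ depends only on $K_0$, $\zeta$ and $\beta$.

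**Corollary 1:** Fix $A$ and draw $N\ge CnMk\log M$ independent random codes $x_l$. With probability at least $1-e^{-cN}$, the following holds for all $\varepsilon$, all $B$, and all data with $\|y_l-Ax_l\|\le\varepsilon/2$. If there are $k$-sparse $b_l$ with $\|y_l-Bb_l\|\le\varepsilon/2$ for at least three quarters of the indices $l$, then $p_\varepsilon(B)\ge1/2$. Theorems 1, 2 and 3(a) therefore apply to $B$ under their other hypotheses.

*Proof:* Gram determinants express the condition $\min_Td(y,W_T)\le\varepsilon$ as a Boolean combination of at most $2(M+1)^k$ polynomial inequalities. These have degree at most $2k+2$ and involve $nM+1$ parameters. By [12], a class defined by $s$ inequalities of degree $d$ in $\ell$ parameters has VC dimension $O(\ell\log(sd))$, which here is $O(nMk\log M)$. By the VC inequality [13], with the stated probability every set in the class has empirical mass within $1/4$ of its true mass. Apply this to the points $Ax_l$. ■

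The proofs use Lemmas 1–4, which follow them. Theorem 3(b) is proved in Section IV.

**Proof of Theorem 1:** Sum Lemma 2 over all $T$ and use (1). Whenever $k^2\le m$ and $L^6\varepsilon\le\delta\le L^{-2}$, this gives
$$\Pr\big(\text{some }T\text{ fits }x\text{ and has }\operatorname{def}_\delta(S,W_T)>r\big)\le2K^k(L^6\varepsilon/\delta)^{r+1}.\tag{3}$$
If $\Delta\ge1$, then $R_\Delta=[m]$. Otherwise take $\delta=\Delta/L^2$ and $r=0$, so that (3) is at most $2/L<1/8$. Lemma 3 then gives
$$\Pr(S\subseteq R_\Delta)\ge\tfrac12-\tfrac18-3K\sqrt{k^3/m}\ge\tfrac14.$$
The conclusion follows from (1). ■

**Proof of Theorem 2:** We may assume that $C$ is large, so $\varepsilon\le1/m$. Put $h=2k\log K/\log(1/\varepsilon)$. If $h<1/2$, then $L^9K^k\varepsilon\le\lambda^9\varepsilon^{3/4}\le\lambda^{-2}$, and Theorem 1 gives the result with $U=\{0\}$.

Otherwise set $r=\lceil h\rceil\le2h$, $\gamma=\eta/800$ and $\delta=\lambda^{-5}$. Then $\lambda=m^{\gamma/40}$ and
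$$1\le r\le\frac{4\eta^2k}{C\log m}\le\gamma^2k.\tag{4}$$
Since $L^6\varepsilon/\delta\le\sqrt\varepsilon$, the bound (3) is at most $2\sqrt\varepsilon$. Now apply Lemma 1. With probability at least $1/2-2\sqrt\varepsilon-1/\lambda\ge1/4$, some $U$ in its family $\mathcal U$ satisfies
$$|S\setminus R_{\lambda^{-2}}(U)|\le\eta k/2.\tag{5}$$
For a fixed $U$ with $|R_{\lambda^{-2}}(U)|<(1-\eta)m$, the Chernoff bound shows that (5) has probability at most $e^{-\eta k/8}$. By (4), for large $C$,
$$|\mathcal U|\,e^{-\eta k/8}\le m^{26r/\gamma}e^{-\eta k/8}\le e^{-\eta k/16}<\tfrac14.$$
Hence some $U\in\mathcal U$ has $|R_{\lambda^{-2}}(U)|\ge(1-\eta)m$. Its dimension is at most $13r/\gamma\le26h/\gamma$, as required. ■

**Proof of Theorem 3(a):** We show that far fewer than $\binom Mk$ sets $T$ need to enter the union bound (3). Write $\varphi_0=\varphi(K_0)$ and assume $\Delta<1$. Fix a small $\gamma>0$, to be chosen in terms of $\zeta$ and $K_0$. Put $\lambda=m^{\gamma/40}$ and $\delta=\lambda^{-5}$. Then $\lambda=e^{o(k)}$, and $\lambda\ge\max(K,L)$ for large $m$.

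Because $\varepsilon<e^{-(\varphi_0+\zeta)k}$ and $2\varphi_0\ge\log K_0$, the bound (3) with $r=1$ tends to zero. So, outside an event of probability $o(1)$, Lemma 1 with $r=1$ applies to every $T$ that fits $x$. Its family $\mathcal U$ has size $e^{o(k)}$. By the Chernoff bound used for (5), after discarding another event of probability $o(1)$ we need only consider those $U$ with $|R_{\lambda^{-2}}(U)|\ge(1-800\gamma)m$.

Fix such a $U$, and let $Z$ be its exceptional set from Lemma 4(b), so that $|Z|\le26/\gamma$. For $i\in R_{\lambda^{-2}}(U)\setminus Z$, let $n_i$ be the number of columns serving $i$ modulo $U$. For all other $i$, put $n_i=1$. No column is counted twice, so the average of the $n_i$ is eventually at most $K_0+801\gamma$.

The $n_i$ are positive integers, and therefore $\log n_i=\varphi(n_i)$. For a uniform index $i$, concavity shows that $Y=\log n_i$ satisfies
$$\mathbb EY\le\varphi_0+801\gamma,\qquad\mathbb Ee^Y\le K_0+3.$$
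For $0<t\le1/2$ we have $e^{tY}\le1+tY+4t^2e^Y$. A Chernoff bound with $t$ a small multiple of $\gamma$ gives
$$\prod_{i\in S}n_i\le e^{(\varphi_0+802\gamma)k}\tag{6}$$
except with probability $e^{-\Omega(k)}$. Thus, with probability $1-o(1)$, (6) holds for all the relevant $U$ at once.

Put $k'=\lceil(1-401\gamma)k\rceil$. Outside the discarded events, each fitting $T$ contains, for one such $U$, $k'$ columns that serve distinct indices outside $Z$. The product of the $n_i$ over these indices obeys the bound in (6). Let $\mathcal T$ be the family of all sets $T$ of this form. It does not depend on $x$, and
$$|\mathcal T|\le|\mathcal U|\binom m{k'}e^{(\varphi_0+802\gamma)k}\binom M{k-k'}\le e^{o(k)}\binom mk\binom k{k'}K^{401\gamma k}e^{(\varphi_0+802\gamma)k}.$$
For small enough $\gamma$, this is at most $\binom mke^{(\varphi_0+\zeta/2)k}$.

Now sum Lemma 2 over $\mathcal T$, with $r=0$ and threshold $\delta_1=\Delta/L^2$. The probability that a member of $\mathcal T$ fits $x$ with positive $\delta_1$-defect is at most $L^8e^{-\zeta k/2}=o(1)$. Lemma 3 gives $\Pr(S\subseteq R_\Delta)\ge1/2-o(1)$, and (1) completes the proof. ■

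**Lemma 1 (Main Lemma):** Let $0<\gamma\le1/400$, $\lambda=m^{\gamma/40}\ge\max(K,L)$ and $\delta=\lambda^{-5}$. Let $r$ be an integer with $1\le r\le\gamma^2k$. Let $\mathcal U$ be the family of subspaces spanned by at most $13r/\gamma$ columns of $[A\ B]$, so that $|\mathcal U|\le m^{26r/\gamma}$.

With probability at least $1-1/\lambda$, the support $S$ has the following property. For every $T\in\binom{[M]}k$ with $\operatorname{def}_\delta(S,W_T)\le r$, there are $U\in\mathcal U$, a set $S'\subseteq S$ with $|S'|\ge(1-400\gamma)k$, and an injection $j:S'\to T$ such that
$$d(A_i,U+\mathbb RB_{j(i)})\le\lambda^{-2}\qquad(i\in S').$$

**Proof of Lemma 1:** The columns of $B_T$ may be arbitrarily close to dependent, so we study the spans of their subsets.

*Step 1: the atoms revealed by a set of columns.* For each pair $(S,T)$ of defect at most $r$, fix $X$ as in (2). Put $\theta=\lambda^{-3}$, and for $E\subseteq T$ define
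$$X_E=\{x\in X:\Pi_{W_T}Ax\in W_E\},\qquad\ell_i(E)=\|\Pi_{X_E}e_i\|^2,\qquad F(E)=\{i\in S:\ell_i(E)>\theta^2\}.$$
All three increase with $E$, and $X_\emptyset=\{0\}$. The sum $\sum_i\ell_i(E)=\dim X_E$ is at least $|E|-r$, and it rises by at most one when a column is added. Since $k\theta^2<1$,
$$\sum_{i\in F(E)}\ell_i(E)>|E|-r-1,\qquad|F(E)|\ge|E|-r.\tag{7}$$

The set $E$ alone nearly determines $F(E)$. To see this, take a $\delta$-net of the ball of radius $\sqrt k$ in $W_E$, with at most $(3\sqrt k/\delta)^{|E|}\le\lambda^{6|E|}$ points. For each net point within $2\delta$ of some $Ax'$ with $x'$ $k$-sparse, record the support of one such $x'$. Say that $E$ *names* the empty set and every subset of a recorded support. This notion does not involve $S$ or $T$. A set of size $q$ names at most $\lambda^{6q+s}$ sets of size $s$.

We claim that $E$ names $F(E)$. Suppose $F(E)\ne\emptyset$. With positive probability, a standard Gaussian vector in $X_E$ has norm at most $2\sqrt k$ and has every coordinate in $F(E)$ of magnitude at least $\theta/(4k)$. So some unit $x\in X_E$ has $|x_i|\ge\theta/(8k^{3/2})$ on $F(E)$. By (2), $Ax$ is within $2\delta$ of a net point. The recorded vector for that point satisfies
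$$\|x-x'\|\le4\delta/\alpha<\theta/(8k^{3/2}),$$
so its support contains $F(E)$.

*Step 2: disjoint sets reveal almost disjoint atoms.* Call a set of size $s\ge1$ *$q$-popular* if it is named by more than $\lambda^{8q+3s}m^{q-s}$ sets of size $q$. There are at most $\lambda^{7q+s}m^q$ naming pairs of these sizes, and hence at most $\lambda^{-q-2s}m^s$ such popular sets. By (1), $S$ contains a popular set with probability at most $\sum_{q,s\ge1}\lambda^{-q-s}=(\lambda-1)^{-2}$.

Suppose that $S$ contains no popular set. Then $q=|E|$ and $s=|F(E)|$ satisfy $\lambda^{8q+3s}m^{q-s}\ge1$, which gives
$$|F(E)|\le(1+\gamma)|E|.\tag{8}$$
We show that, outside another small event, all disjoint $E_1,\dots,E_t\subseteq T$ satisfy
$$\sum_l|F(E_l)|-\Big|\bigcup_lF(E_l)\Big|\le r+\gamma\sum_l|E_l|.\tag{9}$$

Omit the empty $E_l$, and put
$$F_l=F(E_l),\quad D_l=F_l\cap\bigcup_{l'<l}F_{l'},\quad q_l=|E_l|,\quad s_l=|D_l|\le2q_l.$$
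Let $q=\sum q_l$ and $s=\sum s_l$, so that $s$ is the left side of (9). For a given $q$ there are at most $6^q\le\lambda^q$ sequences of pairs $(q_l,s_l)$.

Fix one of these. We count the sequences $(E_l,F_l)_l$ that can arise from any pair $(S,T)$ in which $S$ contains no popular set. Given the earlier terms, there are at most

- $\lambda^{s_l}$ choices for $D_l$, because it lies in a known set of size at most $k$;
- $\lambda^{8q_l+3s_l}m^{q_l-s_l}$ choices for $E_l$, because it names $D_l$, which is empty or unpopular;
- $\lambda^{6q_l}(k+1)^{2q_l}\le\lambda^{8q_l}$ choices for $F_l$.

The total is at most $\lambda^{24q}m^{q-s}$. For a given sequence to occur, (7) requires $S$ to contain a set of size $\max(q-r,0)$ named by $\bigcup_lE_l$. This has probability at most $\lambda^{8q}m^{r-q}$. The sequences with $s>r+\gamma q$ therefore have total probability at most
$$\sum_{q\ge1}\lambda^{33q}m^{-\gamma q}=\sum_{q\ge1}\lambda^{-7q}.$$
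So with probability at least $1-1/\lambda$, both (8) and (9) hold for every $T$ of defect at most $r$. Fix such a pair $(S,T)$. All remaining randomness is auxiliary.

*Step 3: most atoms are revealed by one decisive column.* Let $E$ contain each element of $T$ independently with probability $\rho$. Define
$$\mu_i=\Pr(i\in F(E)),\qquad I_{ij}=\Pr\big(i\in F(E\cup\{j\})\setminus F(E\setminus\{j\})\big),\qquad I_i=\sum_jI_{ij}.$$
By (7) and (8), $\rho k-r\le\sum_i\mu_i\le(1+\gamma)\rho k$. The Margulis–Russo formula [14, §8.4] states that $d\mu_i/d\rho=I_i$. Put $\rho_0=r/(\gamma k)\le\gamma$. By the mean value theorem we can fix $\rho\in[\rho_0,2\rho_0]$ with
$$\sum_iI_i\le(1+3\gamma)k.\tag{10}$$

Take $t=\lfloor1/\rho\rfloor$ disjoint random subsets of $T$, each distributed as $E$. Taking expectations in (7) and (9) gives
$$\sum_i\min(1,\mu_i/\rho)\ge\mathbb E\Big|\bigcup_lF(E_l)\Big|\ge t\rho k-(t+1)r-\gamma k\ge(1-5\gamma)k.$$
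Set
$$v_i=\min\Big(1,\frac{\mu_i(1-\mu_i)}{\rho(1-\rho)}\Big).$$
We have $v_i\ge\min(1,\mu_i/\rho)$ unless $\mu_i>1/2$, and the latter holds for at most $4\rho k\le8\gamma k$ indices. Thus $\sum_iv_i\ge(1-13\gamma)k$.

Let $f$ be the indicator of the increasing event $i\in F(E)$. Its coefficients in the $\rho$-biased Fourier basis satisfy [14, §8.4]
$$\hat f(\{j\})^2=\rho(1-\rho)I_{ij}^2,\qquad\sum_J|J|\hat f(J)^2=\rho(1-\rho)I_i,\qquad\sum_{J\ne\emptyset}\hat f(J)^2=\mu_i(1-\mu_i).$$
It follows that $I_i+\sum_jI_{ij}^2\ge2v_i$. Choose $j(i)$ to maximize $I_{ij}$, and call the maximum $I_i^*$. Then $I_i(1+I_i^*)\ge2v_i$, so
$$I_i^*+2I_i\ge v_i\Big(I_i^*+\frac4{1+I_i^*}\Big)\ge3v_i.$$
Summing over $i$ and using (10), we obtain
$$\sum_iI_i^*\ge(1-45\gamma)k.\tag{11}$$

*Step 4: the choice of $U$.* Call $i$ *weak in $E$* if $i\in F(E)$ and $\ell_i(E)<3/4$. By (7) and (8), at most $4(\gamma|E|+2r)$ indices are weak. The expected number is therefore at most $12\gamma\rho k$. Restricting the term for $i$ to the event $j(i)\in E$, which has probability $\rho$, gives
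$$\sum_i\Pr\big(i\text{ is weak in }E\cup\{j(i)\}\big)\le12\gamma k.\tag{12}$$

Call $i$ *strong* if $j(i)\notin E$, $i\notin F(E)$ and $\ell_i(E\cup\{j(i)\})\ge3/4$. By (11), (12) and $\rho\le2\gamma$, the expected number of strong indices is at least $(1-59\gamma)k$. The map $j$ is injective on them, because adding one column raises $\sum_i\ell_i$ by at most one.

Call a strong index *good* if $F(E\cup\{j(i)\})=F(E)\cup\{i\}$. Consider the pairs $(i',j')$ with $i'\in F(E\cup\{j'\})\setminus F(E)$. By (10), their expected number is at most $(1+3\gamma)k$. Each good index $i$ accounts for one pair with $j'=j(i)$, and every other strong index accounts for at least two. The expected number of good indices is therefore at least
$$2(1-59\gamma)k-(1+3\gamma)k=(1-121\gamma)k.$$
By Markov's inequality, some $E$ has $|E|\le3\rho k\le6r/\gamma$ and at least $(1-400\gamma)k$ good indices. Let $S'$ be the set of these indices, and put
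$$U=W_E+\operatorname{Span}\{A_l:l\in F(E)\}.$$
By (8), $U\in\mathcal U$.

For $i\in S'$, let $x$ be the normalized projection of $e_i$ onto $X_{E\cup\{j(i)\}}$. Then $x_i\ge1/2$, and $|x_l|\le\theta$ for $l\notin F(E)\cup\{i\}$. Also $Ax$ lies within $\delta$ of $W_E+\mathbb RB_{j(i)}$. Hence
$$d(A_i,U+\mathbb RB_{j(i)})\le2(\delta+k\theta)\le\lambda^{-2}.\qquad■$$

**Lemma 2:** Let $\dim W\le k$, let $r\ge0$ be an integer, and suppose $L^6\varepsilon\le\delta\le L^{-2}$. Then
$$\Pr\big(d(Ax,W)\le\varepsilon,\ \operatorname{def}_\delta(S,W)>r\big)\le\binom mk^{-1}(L^6\varepsilon/\delta)^{r+1}.$$

**Proof of Lemma 2:** Condition on a support of defect $j\ge1$. The event $d(Ax,W)\le\varepsilon$ implies $\|Vx_S\|\le\varepsilon/\delta$ for a $j\times k$ matrix $V$ with orthonormal rows. By the Cauchy–Binet formula, some $j\times j$ minor of $V$ has magnitude at least $k^{-j/2}$. Conditioning on the other $k-j$ coordinates bounds the probability of the event by
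$$(2\beta\sqrt k\,\varepsilon/\delta)^j\le(L\varepsilon/\delta)^j.$$

Call $S$ *hit* if some vector $x^S$ with support $S$ and magnitudes in $[1/\beta,1]$ has $d(Ax^S,W)\le\varepsilon$. Put $w_S=\Pi_WAx^S$, so $\|w_S\|\le k$. We claim that at most $L^{4j}$ hit supports have defect $j$. The lemma then follows by summing $(L^5\varepsilon/\delta)^j$ over $j>r$.

We use the volume bound that a $q$-dimensional ball of radius $k$ contains at most $L^q$ points separated by $\alpha/(2\beta)$. Distinct hit supports have $\|w_S-w_{S'}\|\ge\alpha/\beta-2\varepsilon\ge\alpha/(2\beta)$. This proves the claim when $4j>k$.

Suppose $4j\le k$, and fix one support $S_0$ of defect $j$. Take $X_0$ as in (2) and let $H_0=\Pi_WAX_0$, which has dimension $k-j$. Let $S$ be another support of defect $j$, with subspace $X$. The vectors $x\in X$ with $\Pi_WAx\in H_0$ form a space of dimension at least $k-2j$. For each of them, some $x_0\in X_0$ has
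$$\alpha\|x-x_0\|\le\delta(\|x\|+\|x_0\|),$$
and hence $\|x-x_0\|\le\frac23\|x\|$. So no nonzero vector in this space vanishes on $S\cap S_0$. Therefore $|S\setminus S_0|\le2j$.

Let $G=W\cap H_0^\perp$, so that $\dim G\le j$. Suppose two hit supports $S,S'$ of defect $j$ satisfy $\|\Pi_G(w_S-w_{S'})\|\le\alpha/(2\beta)$. By (2), we can write $\Pi_{H_0}(w_S-w_{S'})=\Pi_WAx_0$ with $x_0\in X_0$ and $\|x_0\|\le4k/\alpha$. Then
$$\|A(x^S-x^{S'}-x_0)\|\le\frac\alpha{2\beta}+2\varepsilon+\frac{4k\delta}\alpha<\frac\alpha\beta.$$
The vector in parentheses has at most $k+4j\le2k$ nonzero entries, so its norm is less than $1/\beta$. This forces $S\setminus S_0=S'\setminus S_0$. There are thus at most $L^j$ possibilities for $S\setminus S_0$. There are at most $(k+1)^{2j}\le L^{2j}$ possibilities for $S_0\setminus S$, and the claim follows. ■

**Lemma 3:** Let $0<\delta\le L^{-2}$. The probability that $S\not\subseteq R_{L^2\delta}$ while $\operatorname{def}_\delta(S,W_T)=0$ for some $T\in\binom{[M]}k$ is at most $3K\sqrt{k^3/m}$.

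**Proof of Lemma 3:** Normalize the nonzero columns of $B$. Call $(S,T)$ a *match* if its defect is zero. By (2), $\Pi_{W_T}A$ then maps $\mathbb R^S$ bijectively onto $W_T$, and the columns of $B_T$ are independent. The preimage $x$ of a unit vector $w\in W_T$ satisfies
$$\|Ax-w\|\le2\delta/\alpha,\qquad\|x\|_\infty\ge1/k.$$
Preimages of the same $w$ in two matches differ by at most $\tau=4\delta/\alpha^2<1/k$. So a coordinate of magnitude greater than $\tau$ in one preimage belongs to the support $S$ of every match with $w\in W_T$.

For each column $j$ that occurs in a match, fix one preimage $x^j$ of $B_j$. Let its *label* $f(j)$ be the index of a coordinate of largest magnitude. Put $H=\sqrt{m/k}$. We exclude three events.

1. Call $j$ *mixed* if a second coordinate of $x^j$ exceeds $\tau$ in magnitude. Such a column forces two specified indices into the support of every match that uses it. The probability that $S$ contains one of these pairs is at most $Mk^2/m^2$.
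2. At most $M/H$ labels are shared by more than $H$ columns. The probability that $S$ contains one of them is at most $Kk/H$.
3. The remaining labels account for at most $MH$ pairs of columns with equal labels. Suppose such a pair, with label $i$, occurs together in a match. Their span contains a unit vector whose preimage in that match vanishes at $i$. The largest coordinate of this preimage is some $i'\ne i$, and every match using both columns has $i,i'\in S$. The probability that $S$ contains one of these pairs is at most $MHk^2/m^2$.

The three probabilities sum to at most $3K\sqrt{k^3/m}$. Outside these events, every match $(S,T)$ has no mixed column, and $f:T\to S$ is a bijection. For $j\in T$ and $i=f(j)$,
$$\|B_j-x^j_iA_i\|\le2\delta/\alpha+k\tau\le6k\delta/\alpha^2.$$
Dividing by $|x_i^j|\ge1/k$ gives $d(A_i,\mathbb RB_j)\le L^2\delta$. ■

**Lemma 4:** Let $u=\dim U<k$.

(a) Suppose the vectors $x^1,\dots,x^q$ are supported in a common set of size $2k$, and that $d(Ax^l,U)\le2/L$ for each $l$. Suppose also that $[x^1\cdots x^q]$ has, after reordering its rows, a diagonal $q\times q$ submatrix whose diagonal entries have magnitude at least $1/2$. Then $q\le u$.

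(b) For $\Delta\le1/L$ there is a set $Z\subseteq[m]$ with $|Z|\le2u$ such that each column of $B$ serves at most one index outside $Z$ modulo $U$.

**Proof of Lemma 4:** (a) Otherwise some combination $x$ of $u+1$ of the vectors, with a unit coefficient vector, has $Ax\perp U$. Then $\alpha/2\le\|Ax\|\le2\sqrt k/L$, which is false.

(b) Join two indices if one column serves both. Eliminating that column gives $d(A_i-tA_{i'},U)\le2\Delta$, for some $|t|\le1$ and some ordering $i,i'$ of the pair. By (a), a matching in this graph has at most $u$ edges. Let $Z$ be the vertex set of a maximal matching. ■

## IV. Can We Tolerate More Noise?

We cannot. Give each atom several copies $A_i+tv$, all shifted along one vector $v$. A signal can be coded with any copy of each of its atoms, and the error is a multiple of $v$. Among exponentially many choices, one makes that multiple very small.

**Theorem 4:** Let $A$ be as in Definition 1.

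(a) For every $M\ge m$ and $0<\xi\le1/2$, some $B$ has $R_{\alpha/3}=\emptyset$ and $p_\varepsilon(B)\ge1-\xi$, where
$$\varepsilon=(k/\xi)^{C\log2K}\exp\Big(-k\varphi(K)+C\sqrt{k\varphi(K)\log(1/\xi)}\Big).$$
If $K$ is an integer, one may take $\varepsilon=(k/\xi)^{C\log2K}K^{-k}$.

(b) Let $K\ge2$ and $1\le r\le ck/\log k$ be integers. Some $B$ has $p_\varepsilon(B)\ge1/2$ at $\varepsilon=K^{-k/(16r)}$, while $|R_{1/L}(U)|<m/2$ for every $U$ with $\dim U\le r/4$.

Taking $\xi=e^{-c'k}$ in (a), with $c'$ small, proves Theorem 3(b). With probability tending to one, that dictionary fits every member of a sample of size $e^{c'k/2}$. Taking $r=\lfloor k\log K/(16\log(1/\varepsilon))\rfloor$ in (b), whenever this is positive, shows that the dimension in Theorem 2 has the optimal order for fixed $\eta$ and integer $K\ge2$.

**Proof of Theorem 4:** (a) Choose $K_i\in\{\lfloor K\rfloor,\lceil K\rceil\}$ with $\sum_iK_i=M$, and put $v=A_1+A_2$. The columns of $B$ will be
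$$A_i+t_{i\kappa}v,\qquad i\in[m],\quad\kappa\in[K_i],\quad|t_{i\kappa}|\ge2.$$
When $|t|\ge2$, no coordinate of $e_i+t(e_1+e_2)$ carries more than $4/5$ of its squared norm. Every $e_l$ is therefore at distance at least $1/\sqrt5$ from the line through this vector. Since $2k\ge4$, the lower-RIP gives $R_{\alpha/3}=\emptyset$.

Put $\xi'=\xi/4$ and $k_0=\lceil C_1\log(k/\xi')\rceil$, with $C_1$ large as in Lemma 5 below. If $k\min(1,K-1)<3k_0$, then the stated $\varepsilon$ is at least $k$ for large $C$, and every $T$ fits every code.

Otherwise, call $\lceil2k_0m/k\rceil$ of the indices with $K_i\ge2$ *coarse*, and call the rest *fine*. Draw numbers $u_{i\kappa}$ as in Lemma 5, and set
$$t_{i\kappa}=2+\Lambda u_{i\kappa},\qquad\Lambda=4kK/\xi'.$$
Replace by $2$ any value $t_{i\kappa}$ of magnitude less than $2$.

Each of the following fails with probability at most $\xi'$, jointly over $x$ and the $u_{i\kappa}$.

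1. The support $S$ contains between $k_0$ and $6k_0$ coarse indices. This is a Chernoff bound, since the mean lies in $[2k_0,3k_0]$.
2. No value with $i\in S$ is replaced. There are at most $2kK$ such values, and each is replaced with probability at most $2/\Lambda$.
3. We have $\sum_{i\in S}\log K_i\ge k\varphi(K)-\sqrt{2k\varphi(K)\log(1/\xi')}$. This is the Chernoff bound for the number of $i\in S$ with $K_i=\lceil K\rceil$. For integer $K$, the sum equals $k\log K$.

When the first event holds, apply Lemma 5 with target $y=-2\sum_ix_i/\Lambda$. Except with probability $\xi'$, it supplies a choice $(\kappa_i)_{i\in S}$. If the second event also holds, this choice satisfies
$$\Big\|Ax-\sum_{i\in S}x_i(A_i+t_{i\kappa_i}v)\Big\|\le\frac{2\Lambda(2K)^{6k_0}}{\prod_{i\in S}K_i}.$$
By the third event, the right side is at most $\varepsilon$. Averaging over the $u_{i\kappa}$ gives one dictionary with $p_\varepsilon(B)\ge1-\xi$.

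(b) Split $[m]$ into $r$ classes whose sizes differ by at most one, and let $l(i)\in[r]$ be the class of $i$. Run the preceding construction separately in each class $l$, with $v=A_l$ and $\xi'=k^{-2}$.

For small $c$ we have $6k_0\le k/(8r)$. Also, each class contains at least $k/(4r)$ elements of $S$, except with probability $e^{-k/(16r)}\le k^{-2}$. So with probability at least $1-4r/k^2\ge1/2$, the errors from all the classes sum to at most
$$r\Lambda K^{-k/(8r)}\le4k^4K^{1-k/(8r)}\le K^{-k/(16r)}.$$
Fix a realization for which this holds for at least half of the codes.

Let $u=\dim U\le r/4$. Each $i\in R_{1/L}(U)$ with $i>r$ gives a vector
$$x^i=e_i-z\big(e_{j}+te_{l(j)}\big),\qquad|t|\ge2,\qquad d(Ax^i,U)\le1/L,$$
where $z$, $t$ and $j=j(i)$ depend on $i$.

Consider first the indices with $|x^i_i|\ge1/2$. The graph on them that joins $i$ to $j(i)\ne i$ has out-degree at most one, so it is 3-colorable. Lemma 4(a) applies to any $u+1$ indices of one color. There are therefore at most $3u$ of these indices.

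Every other index has $j(i)=i$ and $|z|>1/2$, so $|x^i_{l(i)}|>1$. Lemma 4(a), applied to the rows $l(i)$, shows that these indices occupy at most $u$ classes. Hence
$$|R_{1/L}(U)|\le r+3u+u\lceil m/r\rceil\le m/4+2r<m/2.\qquad■$$

**Lemma 5:** Let $0<\xi\le1/2$, and let $C_1$ be sufficiently large in terms of $\beta$. Consider at most $k$ numbers $x_i$ with magnitudes in $[1/\beta,1]$. Each index has $K_i\ge1$ options $u_{i\kappa}$, with $u_{i1}=0$. The other options are independent. They are uniform on $[-1,1]$ for *fine* indices and on $[-4\beta k,4\beta k]$ for *coarse* indices.

Suppose at least $C_1\log(k/\xi)$ coarse indices have $K_i\ge2$, and let $Q$ be the product of the $K_i$ over the fine indices. Then, for each fixed $y\in[-1,1]$, with probability at least $1-\xi$ some choice of options satisfies
$$\Big|\sum_ix_iu_{i\kappa_i}-y\Big|\le1/Q.$$

**Proof of Lemma 5:** Place an interval of radius $1/Q$ around each of the $Q$ sums over the fine indices, and let $f$ be the sum of the indicators of these intervals. The difference between the sums for two distinct choices has density at most $\beta/2$. Consequently
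$$\int f=2,\qquad\mathbb E\int f^2\le2+4\beta\le6\beta.$$
By the Markov and Cauchy–Schwarz inequalities, with probability at least $1-\xi/2$ the union $G$ of the intervals has measure at least $\xi/(3\beta)$. It lies in $J=[-2k,2k]$.

We enlarge $G$ by Lueker's method [8]. For each coarse index with $K_i\ge2$ in turn, replace $G$ by
$$G'=\big(G\cup(G+x_iu_{i2})\big)\cap J.$$
Every point of the new set is still within $1/Q$ of an attainable sum. Write $\mu=|G|/|J|$ and $\mu'=|G'|/|J|$. Each point of $J$ lies in $G+x_iu_{i2}$ with probability at least $\mu/(2\beta)$.

If $\mu\le1/2$, then $\mathbb E(\mu'-\mu)\ge\mu/(4\beta)$ and $0\le\mu'-\mu\le\mu$. So $\mu'\ge(1+1/(8\beta))\mu$ with probability at least $1/(8\beta)$. If $\mu>1/2$, then $y\in G'$ with probability at least $1/(4\beta)$. In either case, call this outcome a success.

Initially $\mu\ge\xi/(12\beta k)$, so $C\log(k/\xi)$ successes put $y$ in $G$. Each step succeeds with conditional probability at least $1/(8\beta)$. For large $C_1$, a binomial tail bound gives enough successes except with probability $\xi/2$. ■

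## V. Remaining Limitations

Two features of the statements are unavoidable. First, not every atom can be recovered in general. The $2m-2$ columns $A_j$ and $A_1+A_j$, for $j\ge2$, code every signal exactly and omit $A_1$. Second, Theorems 1 and 3(a) require the correct sparsity. The columns $A_i+v$, together with $v$, code every signal exactly with $k+1$ terms.

Other restrictions may come only from our proofs. Theorems 2 and 3 are asymptotic in nature, and we have not optimized their constants. The accuracy in Theorem 2 is a small negative power of $m$, and we do not prove that it is linear in $\varepsilon$. The dictionaries of Section IV are highly coherent, so they do not limit learners that enforce a restricted isometry condition. Finally, our results concern uniqueness and supply no efficient learning algorithm.
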